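\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Robust polar decomposition with few scenarios in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

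\begin{document}

\maketitle

\begin{abstract}
We study the problem of finding the orthogonal matrix that is best in the worst case over $k$ Procrustes objectives. For every fixed $k$, we solve it to accuracy $\eps$ in time polynomial in the input size and in $\log(1/\eps)$. The same holds for arbitrary semialgebraic conditions on $k$ linear functions over Stiefel manifolds and over symmetric matrices with prescribed eigenvalues. This extends the polynomial solvability of few quadratic equations from unit vectors to matrices of arbitrary rank. In particular, fair PCA with a fixed number of groups is tractable even when the target rank is part of the input. With randomization the exponent of the running time is $O(k)$, which is optimal under the randomized exponential time hypothesis.
\end{abstract}

\section{Introduction}

Let $C=U\Sigma W^T$ be a singular value decomposition of a real square matrix. The polar factor $UW^T$ solves
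\begin{equation*}
\max_{X\in\OO(n)}\langle C,X\rangle,\qquad \langle C,X\rangle:=\Tr(C^TX),
\end{equation*}
and for $C=A^TB$ this is the orthogonal Procrustes problem of minimizing $\|AX-B\|$. Alimisis and Vandereycken \cite{AV} explain the tractability of this non-convex problem by a convexity-like structure. They propose robust, min-max versions of it as a next step, since no matrix factorization seems to solve those.

The version written down in \cite[Section 6]{AV} lets an adversary move $C$ at a quadratic cost. Because $\|X\|^2=n$ is constant, completing the square reduces it to the ordinary problem for the mean of the observations. No such reduction is available for the worst case over a list of scenarios,
\begin{equation}\label{eq:robust}
\max_{X\in\M}\ \min_{1\le i\le s}\ \bigl(\langle C_i,X\rangle-b_i\bigr).
\end{equation}
For $\M=\OO(n)$, this contains the robust Procrustes problem $\min_X\max_i\|A_iX-B_i\|$. For a Stiefel manifold it is the rectangular analogue. For the manifold of orthogonal projectors of a given rank, with $C_i$ the covariance matrix of the $i$-th group of a population, it is fair PCA \cite{fair}.

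We determine the complexity of \eqref{eq:robust} in terms of the dimension $k$ of the span of the $C_i$. Let $L$ be the bit length of the input, including the accuracy $\eps$. We solve the problem in expected time $L^{O(k)}$, and in deterministic polynomial time for every fixed $k$ (Corollary \ref{cor:robust}). Under the exponential time hypothesis, the exponent must grow linearly in $k$ (Theorem \ref{thm:lower}). The upper bound is a special case of our main result, Theorem \ref{thm:main}, which allows any semialgebraic condition on $k$ linear functions of a matrix with prescribed eigenvalues or singular values.

The algorithm rests on a structure that we analyze in Section \ref{sec:structure}. Every attainable value of $k$ linear functions is almost attained by a polar factor, with a few signs changed, of a matrix that depends on only $O(k)$ parameters. The running time is a polynomial of high degree, and we make no claim of practical efficiency.

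\section{Related work}

Polynomial algorithms for problems like \eqref{eq:robust} have come from two sources. The first is hidden convexity. Two-dimensional linear images of $\SO(n)$, $n\ge3$, are convex, and Ramachandran, Shu and Wang \cite{RSW} use this to optimize over rotations under one linear constraint. Fair PCA has an exact semidefinite relaxation for two groups \cite{fair}. Linear programs on the Stiefel manifold have one if the number of constraints is at most the number of rows minus the number of columns \cite{SX}. Beyond these ranges the relaxations are not exact in general. Conditions that make quadratic objectives on these manifolds tractable appear in \cite{TKLL}, while the unbalanced Procrustes problem is NP-hard \cite{Shu}.

The second source is Barvinok's theorem \cite{Barvinok} that a fixed number of quadratic equations on the unit sphere can be solved in polynomial time. It was extended by Grigoriev and Pasechnik \cite{GP} and turned into an optimization algorithm by Bienstock \cite{Bienstock}. In our language, it concerns projectors of rank one. It also applies to a fixed number $p$ of orthonormal columns, so fair PCA is polynomial if both the number of groups and the rank are fixed \cite{fair}. However, orthonormality costs $p(p+1)/2$ quadratic equations, which enter the exponent. The approximation algorithm of \cite{SVWZ} for a fixed number of groups is also exponential in the rank. To our knowledge, no polynomial algorithm for \eqref{eq:robust} was known for a fixed number $s\ge3$ of scenarios, either on $\OO(n)$ or for unbounded rank.

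Our proof uses several known ideas. The Hessian of a linear function on these manifolds is classical \cite{DKV}. That few constraints allow only few negative directions of a Lagrangian is familiar from trust region problems \cite{Yuan}. Excluding degeneracy by a generic cost and a covering argument is used for semidefinite programs in \cite{BBJN}, and explicit diagonal perturbations serve a similar purpose in \cite{Barvinok,GP}. Our approximation of the sign function is Newman's \cite{Newman}.

The additional difficulty at unbounded rank is algebraic. One eigenvector of a matrix that depends linearly on some parameters is an algebraic function of polynomial degree. A polar factor can have exponential degree, as a sum of $n$ square roots does. We therefore replace it by a rational approximation of polynomial degree. This requires separated singular values, and an optimum may sit exactly where they collide. Proposition \ref{prop:split} removes such collisions at the price of $O(k)$ extra parameters.

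\section{Geometry of the orthogonal group and of isospectral manifolds}

We treat two settings together, with $n\ge2$.
\begin{itemize}
\item[(P)] $V=\R^{n\times n}$, and $G=\SO(n)\times\SO(n)$ acts by $(U,W)\cdot M=UMW^T$.
\item[(E)] $V$ is the space of real symmetric $n\times n$ matrices, and $G=\SO(n)$ acts by $U\cdot M=UMU^T$.
\end{itemize}
Norms are Euclidean or Frobenius unless stated otherwise. We identify $z\in\R^n$ with $\diag(z)\in V$. Our manifold is an orbit
\begin{equation*}
\M=G\cdot a,\qquad a\in\mathbb{Q}^n.
\end{equation*}
In (P), the vectors $a=(1,\dots,1,\pm1)$ give the two components of $\OO(n)$. In (E), $\M$ consists of the symmetric matrices with spectrum $a$.

\paragraph{Roots.} The \emph{roots} are the linear forms $\alpha(z)=z_i-z_j$ with $i<j$, together with $\alpha(z)=z_i+z_j$ in (P). Their number is $N=\dim G\le n^2$. We call $z$ \emph{sorted} if $\alpha(z)\ge0$ for all roots. Every $M\in V$ equals $g\cdot z$ for a unique sorted vector $z=z(M)$. In (E) it lists the eigenvalues of $M$. In (P) it lists the singular values, with the last one multiplied by the sign of $\det M$. By Weyl's inequality each $z_i(M)$ is $1$-Lipschitz, so $\alpha(M):=\alpha(z(M))$ is $2$-Lipschitz.

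Let $\W$ be the group generated by permutations of coordinates and, in (P), by changes of two signs. Its action on diagonal matrices is realized by elements of $G$, and the diagonal matrices in $\M$ form the set $\W a$. An \emph{inversion} of $x\in\R^n$ is a root with $\alpha(x)<0$, and $\inv(x)$ denotes their number.

\begin{lemma}\label{lem:count}
At most $(n+1)^k$ vectors $x\in\W a$ have $\inv(x)\le k$. They can be listed with $n^{O(k)}$ operations, for $k\ge1$.
\end{lemma}

\begin{proof}
If $x$ is not sorted, then one of the roots $z_i-z_{i+1}$, or $z_{n-1}+z_n$ in (P), is an inversion. The reflection in this root negates it and permutes the other roots, so it lowers $\inv(x)$ by one. Hence $x$ is obtained from the sorted element of $\W a$ by at most $k$ reflections, each taken from a list of at most $n$.
\end{proof}

\paragraph{Tangent directions.} Put $J=(e_je_i^T-e_ie_j^T)/\sqrt2$. For the root $\alpha=z_i\mp z_j$, define
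\begin{equation*}
\Omega_\alpha M=JM\mp MJ,\qquad E_\alpha=(e_je_i^T\pm e_ie_j^T)/\sqrt2.
\end{equation*}
The $\Omega_\alpha$ are skew-adjoint operators on $V$ of operator norm at most $2$. They form an orthonormal basis of the Lie algebra of $G$ for an invariant inner product. The $E_\alpha$ form an orthonormal basis of the matrices in $V$ with zero diagonal, and
\begin{equation}\label{eq:root}
\Omega_\alpha z=\alpha(z)E_\alpha.
\end{equation}
Thus the map $(g,z)\mapsto g\cdot z$ has Jacobian $\prod_\alpha|\alpha(z)|$. In this normalization $\vol(G)\le2^{O(n^2)}$.

By \eqref{eq:root} and invariance, the Gram matrix $(\langle\Omega_\alpha M,\Omega_\beta M\rangle)_{\alpha,\beta}$ has eigenvalues $\alpha(M)^2$. We denote by $\Delta_m(M)$ their elementary symmetric function of degree $N-m$, and put $\Delta_m=1$ if $m\ge N$. This is a polynomial in the entries of $M$ with rational coefficients, and it can be evaluated in polynomial time. It is positive exactly when at most $m$ roots vanish at $M$.

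\paragraph{Signed polar factors.} Let $M=g\cdot z$ with $\alpha(z)>0$ for all roots. Then $g$ is unique up to diagonal sign matrices that fix every diagonal matrix, so we may define
\begin{equation*}
\Pi_x(M):=g\cdot x,\qquad x\in\R^n.
\end{equation*}
If $x\in\W a$, then $\Pi_x(M)\in\M$. In (P) with $x\in\{\pm1\}^n$, it is the polar factor of $M$ with the signs of some singular pairs changed.

By \eqref{eq:root}, the derivative of $\Pi_x$ at $M$ sends $g\cdot E_\alpha$ to $\frac{\alpha(x)}{\alpha(z)}\,g\cdot E_\alpha$ and vanishes on $g\cdot\R^n$. Suppose that $\|x\|\le1$, that all roots at $M$ are at least $\gamma>0$, and that $\|M'-M\|\le\gamma/4$. The roots then stay at least $\gamma/2$ on the segment from $M$ to $M'$, and integration gives
\begin{equation}\label{eq:lip}
\|\Pi_x(M')-\Pi_x(M)\|\le\frac4\gamma\|M'-M\|.
\end{equation}

Finally, let $\widehat M=M$ in (E) and $\widehat M=\left[\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right]$ in (P), and let $\nu$ be the size of $\widehat M$. We write $\gap(M)$ for the least distance between two of its $\nu$ eigenvalues. It is the minimum of the numbers $\alpha(M)$ and, in (P), of $2|z_n(M)|$. In particular it is $2$-Lipschitz.

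\section{Convexity-like properties of robust Procrustes}\label{sec:structure}

Fix $C_1,\dots,C_k\in V$ with $k\ge1$, and $0<\eps\le1$. We write
\begin{equation*}
\A(X)=(\langle C_i,X\rangle)_{i=1}^k,\qquad C(\lambda)=\sum_{i=1}^k\lambda_iC_i,\qquad R=\frac4\eps,\qquad T=R+1.
\end{equation*}
After rescaling, we assume in this section that
\begin{equation}\label{eq:norm}
\|a\|\le1,\qquad \sum_{i=1}^k\|C_i\|^2\le1.
\end{equation}

A local maximizer of a linear function on $\M$ has no inversions relative to the cost matrix. The first proposition shows that each nonlinear direction adds at most one.

\begin{proposition}[Few inversions]\label{prop:index}
Let $D\in V$, let $\psi:\R^k\to\R$ be smooth, and let $X$ be a local maximizer on $\M$ of $\langle D,X\rangle+\psi(\A(X))$. Put $\lambda=\nabla\psi(\A(X))$. Then there are $g\in G$, a sorted $z$ and $x\in\W a$ such that
\begin{equation*}
D+C(\lambda)=g\cdot z,\qquad X=g\cdot x,\qquad \inv(x)\le\operatorname{rank}\nabla^2\psi(\A(X))\le k.
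\end{equation*}
\end{proposition}

\begin{proof}
Let $M=D+C(\lambda)$. The first order condition says that $M$ is normal to $\M$ at $X$. In (E) this means $MX=XM$. In (P) it means that $MX^T$ and $M^TX$ are symmetric. In both cases $M$ and $X$ can be diagonalized simultaneously (see \cite{EY} for the second), say $M=g\cdot z$ and $X=g\cdot x$.

After applying an element of the finite group $\W$, we may assume that $z+tx$ is sorted along a sequence $t\downarrow0$. Then $z$ is sorted, and $\alpha(z)>0$ for every inversion $\alpha$ of $x$.

Let $\Omega=\sum t_\alpha\Omega_\alpha\ne0$, where the sum runs over the inversions of $x$, and let $X(t)=g\cdot\exp(t\Omega)x$. By \eqref{eq:root},
\begin{equation*}
\langle M,X''(0)\rangle=-\langle\Omega z,\Omega x\rangle=-\sum t_\alpha^2\,\alpha(z)\alpha(x)>0.
\end{equation*}
The second derivative of the objective along this curve is $\langle M,X''(0)\rangle+v^T\nabla^2\psi\,v$, where $v=\A(X'(0))$ is linear in $\Omega$. If $\inv(x)$ exceeded the rank of $\nabla^2\psi$, we could choose $\Omega\neq0$ with $\nabla^2\psi\,v=0$. This contradicts local maximality.
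\end{proof}

\begin{remark}
For a sign vector in \textnormal{(P)} one has $\inv(x)=\sum_{i:\,x_i=-1}(n-i)$. Apply the proposition with $D=0$ to $\psi(y)=-t\log\sum_{i\le s}e^{-(y_i-b_i)/t}$, whose Hessian has rank at most $s-1$, and let $t\downarrow0$. By compactness, problem \eqref{eq:robust} on $\OO(n)$ has a solution $U\diag(x)W^T$, where $U\Sigma W^T$ is an SVD of a convex combination of the scenarios and
\begin{equation*}
\sum_{i:\,x_i=-1}(n-i)\le s-1.
\end{equation*}
This is what remains of the minimax theorem. It does not yet give an algorithm, because the SVD can be far from unique.
\end{remark}

We control this non-uniqueness through the auxiliary matrix $D$.

\begin{definition}
Let $0<\delta\le1$. A matrix $D\in V$ with $\|D\|\le1$ is $(m,\delta)$-separating if
\begin{equation*}
\Delta_m(D+C(\lambda))\ge\delta\qquad\text{for all }\|\lambda\|\le R.
\end{equation*}
\end{definition}

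Each of the at most $2^N$ terms of $\Delta_m$ contains one of the $m+1$ smallest roots, and all roots at $D+C(\lambda)$ are at most $2T$. Hence, if $D$ is separating and $\|\lambda\|\le R$,
\begin{equation}\label{eq:sep}
\text{at most $m$ roots at $D+C(\lambda)$ are smaller than }\gamma:=\delta(3T)^{-N}.
\end{equation}

\begin{proposition}[Random separation]\label{prop:random}
There is an absolute constant $c$ with the following property. Let $1/\omega$ be an integer larger than $(nT)^{c(n^2+k)}$. Draw the entries of $D$ (on and above the diagonal in \textnormal{(E)}) independently and uniformly from the multiples of $\omega/n$ in $[0,1/n)$. Then $D$ is $(k,\omega^{2N})$-separating with probability at least $1/2$.
\end{proposition}

\begin{proof}
If $D$ is not separating, then at least $k+1$ roots at $D+C(\lambda)$ are smaller than $\omega$ for some $\|\lambda\|\le R$. Add to each free entry of $D$ an independent uniform variable in $[0,\omega/n)$. The resulting matrix $D'$ has $\|D'\|\le1$ and $\|D'-D\|\le\omega$, and its density on $V$ is at most $n^{n^2}$.

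Take an $\omega$-net of the ball $\|\lambda\|\le R$ with at most $(3R/\omega)^k$ points. If $D$ is not separating, then for some net point $\lambda'$ the matrix $D'+C(\lambda')$ lies in
\begin{equation*}
\mathcal B=\{M\in V:\ \|M\|\le T,\ \text{at least $k+1$ roots at $M$ are at most }5\omega\}.
\end{equation*}
The Jacobian formula after \eqref{eq:root} gives $\vol(\mathcal B)\le\vol(G)(2T)^{n+N}(5\omega)^{k+1}$. By the union bound, the probability of failure is at most
\begin{equation*}
(3R/\omega)^k\,n^{n^2}\vol(\mathcal B)\le(nT)^{O(n^2+k)}\,\omega.\qedhere
\end{equation*}
\end{proof}

For the deterministic algorithm we use an explicit family with few parameters.

\begin{proposition}[Explicit separation]\label{prop:explicit}
Let $\theta=2^{k+1}(k+1)!$ and let $D(\tau)$ be the diagonal matrix with entries $d_i=\sum_{j=1}^{k+1}\tau_j\theta^{ij}$. For all $\tau\in\R^{k+1}$ outside a proper algebraic subset,
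\begin{equation*}
\Delta_{k(2k+1)}(D(\tau)+C(\lambda))>0\qquad\text{for all }\lambda\in\R^k.
\end{equation*}
\end{proposition}

\begin{proof}
Let $Z$ be the set of $(\lambda,\tau)\in\mathbb C^k\times\mathbb C^{k+1}$ for which $\widehat M$, with $M=D(\tau)+C(\lambda)$, has fewer than $\nu-2k$ distinct eigenvalues. The number of distinct eigenvalues is the rank of the Hankel matrix $(\Tr\widehat M^{i+j})_{0\le i,j<\nu}$. So $Z$ is a closed algebraic cone, possibly empty.

We claim that $(0,\tau)\in Z$ implies $\tau=0$. For such a point, there are indices $i_1<\dots<i_{k+1}$ for which $d_{i_l}$ is zero or agrees up to sign with an earlier entry. That is,
\begin{equation*}
\sum_{j=1}^{k+1}\bigl(\theta^{i_lj}-\sigma_l\theta^{i_l'j}\bigr)\tau_j=0,\qquad 0\le i_l'<i_l,\quad\sigma_l\in\{0,\pm1\}.
\end{equation*}
View the determinant of this system as a polynomial in $\theta$. By the rearrangement inequality, its leading term is $\theta^{\sum_l l\,i_l}$ with coefficient one. The absolute values of its coefficients sum to at most $2^{k+1}(k+1)!$. It is therefore nonzero at our value of $\theta$, which proves the claim.

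Every irreducible component of $Z$ contains the origin and meets the subspace $\lambda=0$, of codimension $k$, only there. Thus $\dim Z\le k$, and the projection of $Z$ to $\mathbb C^{k+1}$ lies in a proper algebraic subset. For real $\tau$ outside it and any real $\lambda$, the matrix $\widehat M$ has at least $\nu-2k$ distinct eigenvalues. It then has at most $\binom{2k+1}{2}$ pairs of equal eigenvalues. Different vanishing roots give different such pairs.
\end{proof}

A few collisions remain, and Proposition \ref{prop:index} selects a particular basis $g$ at each of them. We now show that any such basis can be recovered by changing only a few coordinates of the matrix. By coordinates we mean those in the orthonormal basis of matrix units, symmetrized in (E).

\begin{proposition}[Sparse splitting]\label{prop:split}
Let $M=g\cdot z$ with $z$ sorted and $\|M\|\le T$. Suppose that at most $m$ roots at $M$ are smaller than $\gamma\in(0,1]$, and put
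\begin{equation}\label{eq:eta}
\eta=\frac{\eps\gamma^2}{30\,Tn^{10}}.
\end{equation}
Then there is $B\in V$ with $\|B\|\le1$ and at most $3m+1$ nonzero coordinates such that $\gap(M+B)\ge\eta/2$ and
\begin{equation*}
\|\Pi_x(M+B)-g\cdot x\|\le\eps\qquad\text{for all }\|x\|\le1.
\end{equation*}
\end{proposition}

\begin{proof}
Call a root small if $\alpha(z)<\gamma$, and large otherwise. Let $I$ consist of $n$ and of the indices that occur in small roots. Let $h=(n,n-1,\dots,2,\pm1)$, where the last sign is chosen so that $h_nz_n\ge0$. Then $\alpha(h)\ge1$ for all roots. We look for $B_0\in V$ with
\begin{equation*}
g^{-1}\cdot B_0=w+\sum_{\alpha\text{ large}}\beta_\alpha E_\alpha,\qquad w\in\R^n,\quad w_i=h_i\ \text{ for }i\in I.
\end{equation*}
These are $d\le3m+1$ linear conditions, and their coefficient matrix $F$ has orthonormal rows. Let $F_0$ be a $d\times d$ submatrix of largest absolute determinant. By Cramer's rule, the entries of $F_0^{-1}F$ have modulus at most one, so
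\begin{equation*}
\|F_0^{-1}\|_{\rm op}=\|F_0^{-1}F\|_{\rm op}\le n^2.
\end{equation*}
Hence there is a solution $B_0$ with at most $d$ nonzero coordinates and $\|B_0\|\le n^2\|h\|\le n^4$. We take $B=\eta B_0$.

Put $z'=z+\eta w$. For small roots, $\alpha(z')=\alpha(z)+\eta\alpha(h)\ge\eta$. For large roots, $\alpha(z')\ge\gamma-2\eta n^4\ge\eta$. Also $|z_n'|\ge\eta$. Thus $z'$ is sorted and $\gap(z')\ge\eta$.

The off-diagonal part is absorbed, to first order, by a small rotation. Let
\begin{equation*}
\Omega=\eta\sum_{\alpha\text{ large}}\frac{\beta_\alpha}{\alpha(z)}\Omega_\alpha,\qquad M'=g\cdot\exp(\Omega)z'.
\end{equation*}
Then $\|\Omega\|_{\rm op}\le2\eta n^5/\gamma$, and \eqref{eq:root} gives $g^{-1}\cdot(M+B)=z'+\Omega z$. Since $\Omega$ is skew-adjoint and $\|z'\|\le2T$,
\begin{equation*}
\|M+B-M'\|\le\eta\|\Omega w\|+\tfrac12\|\Omega\|_{\rm op}^2\|z'\|\le\frac{6\,Tn^{10}\eta^2}{\gamma^2}=\frac{\eps\eta}5.
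\end{equation*}
As $\gap(M')\ge\eta$, we get $\gap(M+B)\ge\eta/2$. Inequality \eqref{eq:lip}, applied at $M'$, gives $\|\Pi_x(M+B)-\Pi_x(M')\|\le4\eps/5$. Finally, $\Pi_x(M')=g\cdot\exp(\Omega)x$ is within $\|\Omega\|_{\rm op}\le\eps/5$ of $g\cdot x$.
\end{proof}

Combining these results, we can describe the whole image $\A(\M)$ with few parameters.

\begin{proposition}[Low-dimensional parametrization]\label{prop:param}
Let $D$ be $(m,\delta)$-separating, and define $\gamma$ and $\eta$ by \eqref{eq:sep} and \eqref{eq:eta}. For every $X_0\in\M$ there are $x\in\W a$ with $\inv(x)\le k$ and a matrix
\begin{equation*}
M=D+C(\lambda)+B,\qquad\|\lambda\|\le R,\quad\|B\|\le1,
\end{equation*}
such that $B$ has at most $3m+1$ nonzero coordinates, $\gap(M)\ge\eta/2$, and
\begin{equation*}
\|\A(\Pi_x(M))-\A(X_0)\|\le2\eps.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\psi(y)=-2\eps^{-2}\|y-\A(X_0)\|^2$, and let $X$ maximize $\langle D,X\rangle+\psi(\A(X))$ on $\M$. Comparison with $X_0$ gives
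\begin{equation*}
2\eps^{-2}\|\A(X)-\A(X_0)\|^2\le\langle D,X-X_0\rangle\le2.
\end{equation*}
Hence $\|\A(X)-\A(X_0)\|\le\eps$, and $\lambda=\nabla\psi(\A(X))$ has norm at most $R$. Proposition \ref{prop:index} gives $D+C(\lambda)=g\cdot z$ and $X=g\cdot x$, with $z$ sorted and $\inv(x)\le k$. By \eqref{eq:sep}, Proposition \ref{prop:split} applies and provides $B$ with $\|\Pi_x(M)-X\|\le\eps$. The map $\A$ is $1$-Lipschitz by \eqref{eq:norm}.
\end{proof}

\section{Complexity of robust polar decomposition}

We use two standard results of real algebraic geometry \cite{Renegar,BPR}.
\begin{itemize}
\item[(R1)] Consider a Boolean combination of $s$ sign conditions on integer polynomials of degree at most $d\ge2$ in $v$ real variables. One can decide whether it has a solution and, if so, compute an algebraic solution and approximate it to any number of bits. The time is $(sd)^{O(v)}$ times a polynomial in the bit length of the formula and the number of bits requested.
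\item[(R2)] If the total number of variables is fixed, quantifiers can be eliminated from a first order formula over the reals in time polynomial in its bit length and its degrees.
\end{itemize}

To apply them, we replace $\Pi_x$ by a rational map of small degree.

\begin{lemma}[Rational approximation]\label{lem:rational}
Let $x\in\mathbb Q^n$ with $\|x\|\le1$, let $\sigma=\pm1$, and let $\ell\ge1$ be an integer. There is a rational map $\Phi:V\to V$, with an everywhere positive common denominator, such that
\begin{equation*}
\|\Phi(M)-\Pi_x(M)\|\le2^{-\ell}
\end{equation*}
whenever $\gap(M)\ge2^{-\ell}$, $\|M\|\le2^{\ell-1}$ and, in \textnormal{(P)}, $\sigma\det M>0$. Its numerators and denominator have degree $(n\ell)^{O(1)}$. They can be evaluated at a rational matrix in time polynomial in $\ell$ and in the bit lengths of $x$ and $M$.
\end{lemma}

\begin{proof}
For an integer $e\ge1$, put
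\begin{equation*}
u(t)=\prod_{j=-\ell}^{\ell}(t+2^j)^e,\qquad\rho(t)=\frac{u(t)-u(-t)}{u(t)+u(-t)}.
\end{equation*}
The function $\rho$ is odd and its denominator is positive on $\R$. For $2^{-\ell}\le t\le2^\ell$, all ratios $|2^j-t|/(2^j+t)$ are at most $1$, and one of them is at most $1/3$. Thus $|\rho(t)-1|\le3^{1-e}$.

Write $\widehat M=\sum_i\zeta_iP_i$ with $\zeta_1>\dots>\zeta_\nu$ and projectors $P_i$ of rank one. Let $H(M)$ be the partial trace, over the second factor, of $\rho(\widehat M\otimes I-I\otimes\widehat M)$. Then
\begin{equation*}
H(M)=\sum_i\Bigl(\sum_j\rho(\zeta_i-\zeta_j)\Bigr)P_i.
\end{equation*}
The coefficient of $P_i$ differs from $\nu+1-2i$ by at most $\nu3^{1-e}$. So $H(M)$ has the eigenvectors of $\widehat M$, but its eigenvalues are known in advance.

For $X=\Pi_x(M)$ we have $\widehat X=\sum_i\xi_iP_i$, where $\xi=x$ in (E) and
\begin{equation*}
\xi=(x_1,\dots,x_{n-1},\sigma x_n,-\sigma x_n,-x_{n-1},\dots,-x_1)
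\end{equation*}
in (P). Let $q$ be the interpolation polynomial with $q(\nu+1-2i)=\xi_i$. Lagrange's formula gives $|q'|\le\nu^\nu$ on $[-\nu,\nu]$. Hence $\|q(H(M))-\widehat X\|\le2^{-\ell}$ for a suitable $e=O(\ell+\nu^2)$.

We let $\Phi(M)$ be $q(H(M))$ in (E), and its upper right block in (P). This formula involves matrix polynomials of polynomial degree and the inverse of one positive definite $\nu^2\times\nu^2$ matrix. The remaining claims follow from Cramer's rule.
\end{proof}

We can now prove the main result. The input consists of $a\in\mathbb Q^n$, rational matrices $C_1,\dots,C_k\in V$, a rational $\eps\in(0,1]$, and a set $S\subseteq\R^k$ given by a Boolean combination of polynomial inequalities with integer coefficients. We denote its bit length by $L$, with degrees written in unary. The accuracy $\eps=2^{-j}$ contributes only $O(j)$ to $L$.

\begin{theorem}[Few linear measurements]\label{thm:main}
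In both settings \textnormal{(P)} and \textnormal{(E)}, there is an algorithm that either returns a rational matrix $X\in\M$ with
\begin{equation*}
\dist(\A(X),S)\le\eps,
\end{equation*}
or correctly reports that no $X\in\M$ has $\A(X)\in S$. A randomized version is always correct and runs in expected time $L^{O(k)}$. A deterministic version runs in polynomial time for every fixed $k$.
\end{theorem}

\begin{proof}
Scaling by powers of two, and scaling $S$ and $\eps$ accordingly, we may assume \eqref{eq:norm}. It suffices to reach accuracy $5\eps$.

Suppose first that we have a rational $(m,\delta)$-separating matrix $D$, where $D$ and $\delta$ have bit length polynomial in $L$. Define $\eta$ by \eqref{eq:sep} and \eqref{eq:eta}, and let $\ell$ be the least integer with
\begin{equation*}
2^{-\ell}\le\min\Bigl\{\eps,\ \Bigl(\frac{\eta}{4T+4}\Bigr)^{\nu^2}\Bigr\}.
\end{equation*}
Then $\ell$ is polynomial in $L$.

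We enumerate all $x\in\W a$ with $\inv(x)\le k$, all sets $\mathcal J$ of at most $3m+1$ coordinates of $V$, and both signs $\sigma$. By Lemma \ref{lem:count} there are $n^{O(k+m)}$ choices. For each of them, let $\Phi$ be the map of Lemma \ref{lem:rational}. Take as unknowns $\lambda,y\in\R^k$ and the entries of a matrix $B\in V$ supported on $\mathcal J$. With $M=D+C(\lambda)+B$, consider the system
\begin{equation}\label{eq:system}
\begin{gathered}
\|\lambda\|\le R,\qquad\|B\|\le1,\qquad\disc(\widehat M)\ge(\eta/2)^{\nu^2},\\
y\in S,\qquad\|\A(\Phi(M))-y\|\le3\eps,
\end{gathered}
\end{equation}
together with $\sigma\det M>0$ in (P). Here $\disc(\widehat M)=\prod_{i<j}(\zeta_i-\zeta_j)^2$ is the discriminant of the characteristic polynomial. The first line of \eqref{eq:system} implies $\|M\|\le T+1\le2^{\ell-1}$ and $\gap(M)\ge2^{-\ell}$. With the sign condition, it therefore gives
\begin{equation}\label{eq:close}
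\|\Phi(M)-\Pi_x(M)\|\le\eps.
\end{equation}

After squaring norms and clearing the positive denominator, \eqref{eq:system} consists of polynomial inequalities of degree polynomial in $L$ in $O(k+m)$ variables. We obtain their coefficients by evaluation on an integer grid and interpolation, and we solve the system by (R1). For all choices together, this takes time $\mathrm{poly}(L)^{k+m}$.

Suppose that $\A(X_0)\in S$ for some $X_0\in\M$. By Proposition \ref{prop:param} and \eqref{eq:close}, one of the systems has a solution with $y=\A(X_0)$. So if no system is solvable, we may report infeasibility.

Conversely, any solution gives a point $\Pi_x(M)\in\M$ with $\dist(\A(\Pi_x(M)),S)\le4\eps$. Round $M$ to a rational matrix within distance $\eps2^{-\ell}/8$. By \eqref{eq:lip}, this moves $\Pi_x(M)$ by at most $\eps/2$. The rounded matrix has gap at least $2^{-\ell-1}$, so its diagonalizing element $g$ can be computed to polynomially many bits in polynomial time. Factor $g$ into plane rotations and replace each by a nearby rational rotation. This produces a rational $X\in\M$ with $\dist(\A(X),S)\le5\eps$.

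It remains to find $D$. The randomized version takes $m=k$ and draws $D$ as in Proposition \ref{prop:random}, with $\log(1/\omega)=L^{O(1)}$. It tests by (R1) whether $D$ is separating, which is a problem in $k$ variables, and repeats on failure. The expected number of draws is at most two. All polynomial bounds above are then independent of $k$, so the expected time is $L^{O(k)}$.

The deterministic version takes $m=k(2k+1)$. By Proposition \ref{prop:explicit} and compactness, the set of $(\tau,\delta)$ with
\begin{equation*}
\|D(\tau)\|<1,\qquad0<\delta<1,\qquad\Delta_m(D(\tau)+C(\lambda))>\delta\ \text{ for all }\|\lambda\|\le R
\end{equation*}
is open and nonempty. The statement that a ball of positive radius lies in this set is a first order formula in $O(k)$ variables. For fixed $k$, we find the center and radius of such a ball in polynomial time by (R2) and (R1). Rounding the center gives rational $D$ and $\delta$ of polynomial bit length.
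\end{proof}

\begin{corollary}[Robust polar decomposition and fair PCA]\label{cor:robust}
Consider problem \eqref{eq:robust} with rational data on $\OO(n)$, on $\SO(n)$, on the $n\times p$ matrices with orthonormal columns, or on the orthogonal projectors of rank $p$. The numbers $n$, $p$ and $s$ are part of the input. If the $C_i$ span a space of dimension $k\ge1$, then a rational feasible point with value within $\eps$ of the optimum can be computed in expected time $L^{O(k)}$. For fixed $k$, it can be computed in deterministic polynomial time.
\end{corollary}

\begin{proof}
A matrix with orthonormal columns extends to an orthogonal matrix, so the rectangular case reduces to $\OO(n)$ by padding the $C_i$ with zero columns. The other sets are unions of at most two orbits. Define $\A$ from a basis chosen among the $C_i$. Then $\langle C_i,X\rangle-b_i=f_i(\A(X))$, where the affine functions $f_i$ have polynomial bit length.

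Apply Theorem \ref{thm:main} to $S=\{y:f_i(y)\ge t\text{ for all }i\}$, with accuracy $\eps/2$ divided by an integer bound on the Lipschitz constants of the $f_i$. It either shows that the optimum is below $t$ or returns a point of value at least $t-\eps/2$. Bisection on $t$ takes polynomially many steps.
\end{proof}

\begin{remark}
A tolerance $\eps$ is hard to avoid even for $k=1$. If $C$ is block diagonal with blocks of rank one and norms $\sqrt{d_i}$, then $\max_{X\in\OO(n)}\langle C,X\rangle=\sum_i\sqrt{d_i}$. No polynomial algorithm is known for comparing such a sum exactly with an integer.
\end{remark}

We close by showing that the exponent has the right order. The exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT with $d$ variables cannot be solved in time $O(2^{c_0d})$.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume ETH. There is $c>0$ such that, for every sufficiently large $k$, no algorithm solves \eqref{eq:robust} on $\OO(n)$ with $k$ scenarios to accuracy $\eps$ in time $O(L^{ck})$. Under the randomized ETH, the same holds for randomized algorithms.
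\end{theorem}

\begin{proof}
By sparsification \cite{IPZ} and the standard reduction from 3-SAT, there is $c_1>0$ such that Subset Sum with $d$ integers of $O(d)$ bits cannot be solved in time $O(2^{c_1d})$. Fix $\kappa=\lfloor(k-4)/6\rfloor$. Implied constants below may depend on $\kappa$. Following \cite{PW}, we split the integers into $\kappa$ equal groups, padding with zeros, and list the $q=2^{d/\kappa}$ subset sums $s_{i1},\dots,s_{iq}$ of group $i$. We must decide whether some choice of one number from each list sums to the target $s_*$.

Let $\mu=1/(6\kappa)$ and $t_j=\mu j/q$. On vectors $v=(v_0,(p_i),(x_{ij}))$ of dimension $n=1+\kappa+\kappa q$, consider the $3\kappa+1$ quadratic forms
\begin{equation*}
\begin{gathered}
\sum_jx_{ij}^2-\mu v_0^2,\qquad\sum_jt_jx_{ij}^2-\mu v_0p_i,\qquad\sum_jt_j^2x_{ij}^2-\mu p_i^2\qquad(1\le i\le\kappa),\\
\sum_{i,j}s_{ij}x_{ij}^2-\mu s_*v_0^2.
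\end{gathered}
\end{equation*}
We identify each form $Q$ with its symmetric matrix, and impose on $X\in\OO(n)$ the $6\kappa+4$ linear inequalities
\begin{equation}\label{eq:hard}
\Tr X\ge n-2,\qquad X_{00}\le-\tfrac12,\qquad\pm\langle Q,I-X\rangle\ge0.
\end{equation}
Their slacks are our scenarios, repeated if necessary to obtain $k$ of them.

Suppose that $\sum_is_{ij_i}=s_*$. Take $v_0=1$, $p_i=t_{j_i}$, $x_{ij_i}=\sqrt\mu$ and all other $x_{ij}=0$. All forms vanish at $v$, and $\|v\|^2\le4/3$. The reflection $X=I-2vv^T/\|v\|^2$ satisfies \eqref{eq:hard}, so the optimum is nonnegative.

Conversely, suppose that $X\in\OO(n)$ violates each inequality by at most a small $\eps$. If $\det X=1$, the nonzero eigenvalues of the positive semidefinite matrix $I-(X+X^T)/2$ have even multiplicity. This gives $1-X_{00}\le(n-\Tr X)/2\le1+\eps/2$, which contradicts the second inequality. So $\det X=-1$, and $Xv=-v$ for a unit vector $v$. Restricting $X$ to $v^\perp$, we find
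\begin{equation*}
\|X-(I-2vv^T)\|^2=2(n-2-\Tr X)\le2\eps.
\end{equation*}
Thus $v_0^2\ge1/2$, and $|Q(v)|\le2^{O(d)}\sqrt\eps$ for every form. Put $w_{ij}=x_{ij}^2/(\mu v_0^2)$ and $\pi_i=p_i/v_0$. Up to errors $2^{O(d)}\sqrt\eps$, we obtain
\begin{equation*}
\sum_jw_{ij}=1,\qquad\sum_jw_{ij}(t_j-\pi_i)^2=0,\qquad\sum_{i,j}s_{ij}w_{ij}=s_*.
\end{equation*}
Let $t_{j_i}$ be a node nearest to $\pi_i$. The other nodes are at distance at least $\mu/(2q)$ from $\pi_i$, so their total weight is at most $2^{O(d)}\sqrt\eps$. Hence $|\sum_is_{ij_i}-s_*|\le2^{O(d)}\sqrt\eps$. For a suitable $\eps=2^{-O(d)}$, this integer is zero.

An $\eps$-optimal point therefore decides the Subset Sum instance. The input has length $L\le q^2d^{O(1)}$ and can be written in that time. For large $k$ we have $k\le7\kappa$, so an algorithm with running time $O(L^{ck})$ would solve Subset Sum in time $(2^{14cd}+2^{2d/\kappa})d^{O(1)}$. This is impossible if $14c<c_1$ and $k$ is large.
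\end{proof}

\section{Discussion}

We showed that the polar decomposition and the symmetric eigenvalue problem stay tractable when any bounded number of linear functions are combined or constrained. Convex relaxations need not be exact for these problems. What survives of convexity is the bound on inversions in Proposition \ref{prop:index}, which leaves polynomially many of the exponentially many branches of critical points.

Two questions remain. First, our deterministic algorithm does not reach the exponent $O(k)$. This would follow from a deterministic construction, in time $L^{O(k)}$, of an $(O(k),\delta)$-separating matrix such that the matrix and $\delta$ have bit length $L^{O(1)}$, with an exponent independent of $k$. Second, the algorithm relies on general methods of real algebraic geometry. For three or four scenarios, the remark after Proposition \ref{prop:index} leaves only a handful of sign patterns and a simplex of dimension two or three. It would be interesting to turn this into a practical global method that uses only singular value decompositions.

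\end{document}
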